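# Backfire of biased influence in social networks: sharp limits for Markovian agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a platform that promotes or curbs one opinion can obtain the opposite of the intended effect. The setting is the linear emulative model of Bolzern, Colaneri and De Nicolao, with identical agents on a connected undirected graph. One opinion has a tunable influence intensity, and all the others have a common one. Under unbiased influence, the expected steady-state share of the tuned opinion equals its stand-alone probability $p$. It is shown that biased influence moves this share in the intended direction if the graph is regular or there are two opinions, but not in general. The worst cases are then determined exactly. A promoted opinion always retains a share larger than $e^{1-1/p}$, and this bound is sharp when the graph, the intensities and the stand-alone chain, including its number of opinions, are allowed to vary. Curbing admits no such guarantee: for every $p\in(0,1)$ and every reduction of the intensity short of a total ban, suitable networks of three-opinion agents give the curbed opinion a share arbitrarily close to one.

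## 1 Introduction

Social platforms can act on an opinion by changing how often users are exposed to the contacts who hold it. Such a measure rests on the expectation that less exposure means fewer supporters, and more exposure means more. There is empirical evidence that censored topics sometimes gain popularity [1]. This so-called Streisand effect is usually attributed to the way people react to censorship. One may ask whether a network can produce it on its own, among identical individuals who only imitate one another and are unaware of the intervention.

The Markovian agents model of Bolzern, Colaneri and De Nicolao [2] makes this question precise. Each agent moves among $M$ opinions according to an arbitrary irreducible Markov chain. It also emulates its neighbors, with an intensity $\lambda_j$ that the platform sets separately for each opinion $j$. For identical agents and equal intensities, it is proved in [2] that the expected steady-state shares are the stand-alone ones on every graph. Unequal intensities are interpreted there as enhancing or curbing specific opinions, and their effect is analyzed for two opinions. Later work showed that, with heterogeneous agents, even a common intensity can have nonmonotonic effects and can affect an election [3], [4]. The role of degree heterogeneity in amplifying manipulation was examined in [5].

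Closely related processes arise in evolutionary dynamics, where intensities play the role of fitnesses and spontaneous changes that of mutations. For two types without mutation, the dependence of fixation probabilities on the graph is studied in [6], [7]. Equilibria with many types are treated in [8] for infinite populations and in [9] for Moran models, while [10] considers the long-run mean fitness on graphs under rare mutations. To the best of our knowledge, it has not been determined whether, and by how much, changing the intensity of one opinion can move its own steady-state share in the wrong direction.

The aim of this paper is to answer this question for identical agents, when all the other opinions have a common intensity. Let $p$ be the share of the tuned opinion under unbiased influence. The results are the following.

- If agents are weighted by their degrees, the share always moves in the intended direction. So does the ordinary share on regular graphs, and on all graphs when $M=2$. With three opinions, both promotion and curbing can backfire.
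- Under promotion, the infimum of the share over all graphs, intensities and stand-alone chains with the given $p$ is exactly $e^{1-1/p}$.
- Under curbing, the corresponding supremum is $1$. This holds already for $M=3$, and for any prescribed ratio in $(0,1)$ between the curbed intensity and the common one.

The constant $e^{1-1/p}$ originates in Bloomfield's lower bound for the return probability of a single Markov chain [11]. What is new here is that it also bounds every agent of an interacting network under promotion, and that undirected networks approach it in steady state. The proofs also use three known ideas: the random walk representation of voter models [12], the conservation of the degree-weighted share by unbiased imitation [6], and exponential martingales on stars [13]. No mean-field approximation is made.

Notation is fixed in Section 2 and the problem is stated in Section 3. Section 4 gives conditions that exclude backfire. Promotion and curbing are treated in Sections 5 and 6, and Section 7 discusses the results. The two longer proofs are in the Appendix.

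## 2 Notation

Vectors are columns, a prime denotes transposition, $\mathbf 1$ is the all-ones vector and $e_1$ is the first unit vector. The indicator of an event $\mathcal E$ is $\mathcal I_{\mathcal E}$.

All graphs are simple, undirected and connected, with $N\ge2$ nodes. The degree of node $r$ is $d_r$. The stochastic matrix $W=[w_{rs}]$ has $w_{rs}=1/d_r$ if $s$ is a neighbor of $r$, and $w_{rs}=0$ otherwise.

If a finite Markov chain with generator $\mathcal L$ is in steady state, then $E[\mathcal Lf]=0$ for every function $f$. In particular, the probability fluxes into and out of any set of states are equal. This fact will be called *flux balance*.

## 3 The model and the backfire problem

### 3.1 Stand-alone model

An isolated agent is a continuous-time Markov chain on $\{1,\dots,M\}$, $M\ge2$, with irreducible rate matrix $Q=[q_{ij}]$ and stationary distribution $\tilde\pi$. Set
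$$p=\tilde\pi_1,\qquad P_{ij}(t)=[e^{Qt}]_{ij},\qquad \bar q=\max_i|q_{ii}|.$$
Let $\tau_j$ be the mean time needed to reach opinion 1 from opinion $j$, with $\tau_1=0$. Since $(Q\tau)_j=-1$ for $j\ne1$ and $\tilde\pi'Q\tau=0$, we have
$$Q\tau=\frac{e_1}{p}-\mathbf 1,\qquad\text{and in particular}\qquad \sum_{j\ne1}q_{1j}\tau_j=\frac1p-1. \tag{1}$$

### 3.2 Interaction model

All agents have the same matrix $Q$. In the linear emulative model [2], the opinion $\sigma^{[r]}$ of agent $r$ jumps from $i$ to $j\ne i$ at rate
$$q_{ij}+\lambda_j\sum_s w_{rs}\,\mathcal I_{\sigma^{[s]}=j}.$$
The joint process is a finite irreducible Markov chain, whose generator is denoted by $\mathcal L$. Probabilities and expectations concerning the network always refer to its steady state. The distribution of $\sigma^{[r]}$ is $\pi^{[r]}$. If $n_1$ is the number of agents holding opinion 1, the *share* of this opinion is
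$$S=E[n_1/N]=\frac1N\sum_r\pi_1^{[r]}.$$

Throughout the paper, the platform tunes opinion 1 only:
$$\lambda_2=\dots=\lambda_M=\lambda\ge0,\qquad \lambda_1=\lambda+\delta\ge0 .$$
For $\delta=0$ the influence is unbiased and $S=p$, see [2].

**Definition 1.** Opinion 1 is *promoted* if $\delta>0$ and *curbed* if $\delta<0$. The intervention *backfires* if $\delta(S-p)<0$.

## 4 Conditions that exclude backfire

Under biased influence the equations for the marginals are not closed. They involve the quantities
$$\phi_j^{[r]}=\sum_s w_{rs}\Pr\{\sigma^{[r]}=j,\ \sigma^{[s]}=1\},\qquad j\ne1,$$
which are positive by irreducibility.

**Lemma 1.** *For every agent $r$ and every $v\in\mathbb R^M$,*
$$\pi^{[r]\prime}Qv+\lambda\sum_s w_{rs}\big(\pi^{[s]}-\pi^{[r]}\big)'v+\delta\sum_{j\ne1}\phi_j^{[r]}(v_1-v_j)=0. \tag{2}$$

**Proof.** The transition rates give
$$\mathcal L\,v_{\sigma^{[r]}}=(Qv)_{\sigma^{[r]}}+\sum_s w_{rs}\big(\lambda+\delta\,\mathcal I_{\sigma^{[s]}=1}\big)\big(v_{\sigma^{[s]}}-v_{\sigma^{[r]}}\big). \tag{3}$$
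The expectation of this expression is zero. ∎

**Theorem 1.** *For every graph and every $Q$, the degree-weighted share $S_d=\sum_r d_r\pi_1^{[r]}/\sum_r d_r$ satisfies*
$$S_d-p=\frac{p\,\delta}{\sum_r d_r}\sum_r d_r\sum_{j\ne1}\phi_j^{[r]}\tau_j .$$
*Hence $S_d-p$ has the sign of $\delta$, and backfire is impossible on regular graphs. It is also impossible on any graph when $\lambda=0$.*

**Proof.** Put $v=\tau$ in (2). By (1), the first term is $\pi_1^{[r]}/p-1$. Multiply by $d_r$ and sum over $r$. The second term cancels because $d_rw_{rs}=d_sw_{sr}$, and the formula follows. If $\lambda=0$, the second term is absent, so that each difference $\pi_1^{[r]}-p$ has the sign of $\delta$. ∎

To obtain information on single agents, we let the vector $v$ depend on a parameter.

**Lemma 2.** *Let $v(t)$, $t\ge0$, be continuously differentiable with $v(0)=e_1$. Define $\psi_r(t)=\pi^{[r]\prime}v(t)$ and*
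$$\eta_r(t)=\pi^{[r]\prime}\big(Qv(t)-\dot v(t)\big)+\delta\sum_{j\ne1}\phi_j^{[r]}\big(v_1(t)-v_j(t)\big).$$
*Then*
$$\dot\psi+\lambda(W-I)\psi=-\eta. \tag{4}$$
*If moreover $v(t)\to\alpha\mathbf 1$ as $t\to\infty$, then*
$$\pi_1^{[r]}=\alpha+\int_0^\infty\big[e^{\lambda(W-I)t}\eta(t)\big]_r\,dt. \tag{5}$$

**Proof.** Equation (4) is (2) with $v=v(t)$. The matrix $R(t)=e^{\lambda(W-I)t}$ is stochastic, and (4) reads $\frac d{dt}(R\psi)=-R\eta$. Integrate, using $\psi_r(0)=\pi_1^{[r]}$ and $R(t)\psi(t)\to\alpha\mathbf 1$. ∎

**Theorem 2.** *Suppose that*
$$P_{11}(t)\ge P_{j1}(t)\qquad\text{for all } j \text{ and all } t\ge0. \tag{6}$$
*Then, on every graph, $\pi_1^{[r]}-p$ has the sign of $\delta$ for every agent $r$.*

**Proof.** Apply (5) with $v(t)=e^{Qt}e_1$, for which $\alpha=p$ and
$$\eta_r(t)=\delta\sum_{j\ne1}\phi_j^{[r]}\big(P_{11}(t)-P_{j1}(t)\big). \tag{7}$$
The sum is nonnegative, and it is positive near $t=0$. ∎

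**Example 1.** If $q_{j1}=q$ for all $j\ne1$, then $P_{11}(t)-P_{j1}(t)=e^{-(q-q_{11})t}$ and (6) holds. This covers $M=2$. Condition (6) also holds for tridiagonal $Q$, because two copies of a birth-death chain cannot cross without meeting. Thus, when opinions lie on a scale and spontaneous changes are between adjacent opinions, tuning an extreme opinion never backfires.

The Peer Assembly, unilateral promotion and all the binary examples of [2] fall under Theorems 1 and 2. Backfire requires at least three opinions together with an irregular graph.

## 5 Promotion of an opinion

### 5.1 A lower bound for all networks

**Theorem 3.** *If $\delta>0$, then for every graph, every $M$ and $Q$, and every agent $r$,*
$$\pi_1^{[r]}>e^{1-1/p}.$$

**Proof.** Let $H_j(t)$ be the probability that the stand-alone chain started from $j$ has visited opinion 1 by time $t$. Then $H(0)=e_1$, $H_1\equiv1$, $H(t)\to\mathbf 1$, and $\dot H_j=(QH)_j$ for $j\ne1$. Define
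$$A(t)=\int_0^t\sum_{j\ne1}q_{1j}\big(1-H_j(u)\big)\,du,\qquad v(t)=e^{-A(t)}H(t).$$
By (1), $A(\infty)=\sum_{j\ne1}q_{1j}\tau_j=1/p-1$, so that $v(t)\to e^{1-1/p}\mathbf 1$. Since $(QH)_1=-\dot A$, for $t>0$ we have
$$(Qv-\dot v)_1=0,\qquad (Qv-\dot v)_j=\dot A\,v_j>0\quad (j\ne1).$$
Also $v_1\ge v_j$ for all $j$. Therefore $\eta_r(t)>0$ for all $r$ and all $t>0$, and (5) gives the claim. ∎

### 5.2 Sharpness of the bound

Promotion can lock a densely connected core on opinion 1. An agent far from the core receives this opinion through a long sequence of imitations, along which spontaneous changes continue to act. If the transmission takes a nearly constant time $t$, the agent holds opinion 1 with probability close to $P_{11}(t)$, which may be smaller than $p$. The next theorem, proved in the Appendix, shows that an undirected graph can place almost all its agents in this position.

**Theorem 4.** *For every irreducible $Q$, every $t>0$ and every $\varepsilon>0$, there exist a graph and intensities $\lambda_1>\lambda>0$ such that $|S-P_{11}(t)|<\varepsilon$.*

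**Example 2.** For the cycle $1\to2\to3\to1$ with unit rates, $p=1/3$ and
$$P_{11}(t)=\tfrac13+\tfrac23\,e^{-3t/2}\cos\big(\sqrt3\,t/2\big).$$
Since $P_{11}(2)<1/3$, promotion can backfire with three opinions.

**Theorem 5.** *For every $p\in(0,1)$, the infimum of $S$ over all graphs, all $M$, all irreducible $Q$ with $\tilde\pi_1=p$, and all $\lambda_1>\lambda\ge0$ equals $e^{1-1/p}$. It is not attained.*

**Proof.** In view of Theorem 3, it suffices to approach the bound. Let $\mu=1/p-1$. Consider the cycle $1\to2\to\dots\to M\to1$, with $q_{12}=1$ and the other $M-1$ rates equal to $(M-1)/\mu$. The time needed to go from 2 to 1 has mean $\mu$ and variance $\mu^2/(M-1)$. Hence $\tilde\pi_1=1/(1+\mu)=p$.

A chain that starts from 1 and is in 1 at time $t$ has either never left or completed a cycle. For $0<t<\mu$, Chebyshev's inequality therefore gives
$$P_{11}(t)\le e^{-t}+\frac{\mu^2}{(M-1)(\mu-t)^2}.$$
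Choose $t$ close to $\mu$, then $M$ large, and apply Theorem 4. ∎

| Unbiased share $p$ | 0.9 | 0.5 | 1/3 | 0.2 | 0.1 |
|---|---|---|---|---|---|
| Infimum under promotion | 0.895 | 0.368 | 0.135 | 0.018 | 0.00012 |

*Table 1. Rounded values of $e^{1-1/p}$.*

## 6 Curbing of an opinion

One might expect a corresponding upper bound for a curbed opinion. There is none, as shown by the following network, which depends on a large integer $n$.

Take a clique of $K=n^3$ agents and a star with hub $h$ and $D=n^4$ leaves. Join $h$ by a single edge to one agent $g$ of the clique. The stand-alone chain is the cycle
$$1\xrightarrow{\ \lambda c\ }2\xrightarrow{\ \lambda a\ }3\xrightarrow{\ \lambda b\ }1,\qquad c=n^{-5},\quad b=\frac1{3K},\quad \frac1a=\frac{1-p}{pc}-\frac1b. \tag{8}$$
For large $n$, the number $a$ is positive and of order $n^{-5}$. Moreover $\tilde\pi_1=c^{-1}/(a^{-1}+b^{-1}+c^{-1})=p$.

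**Theorem 6.** *Fix $p\in(0,1)$ and $0<\lambda_1<\lambda$. There is a constant $C$, depending only on $p$ and $\lambda_1/\lambda$, such that for all large $n$ the network above satisfies*
$$S\ge1-C\,N^{-1/4}.$$
*Consequently, the supremum of $S$ over all graphs and all irreducible three-opinion chains with $\tilde\pi_1=p$ equals $1$.*

The proof is in the Appendix. To see the mechanism, read the three opinions as attitudes towards a rumor: believer (1), skeptic (2) and curious (3). Curious agents soon become believers, whereas the other two spontaneous changes are slow. In particular, skepticism arises spontaneously only among believers.

In the clique, curbing works as intended. A new believer is quickly brought back to the opinion of its neighbors. The clique therefore rarely produces a skeptic and stays curious almost all the time.

In the star, curbing is much less effective, because a single change of the hub spreads to the leaves with a probability bounded away from zero. A curious star thus quickly comes to believe. In isolation it would eventually become skeptical. Through the bridge, however, the clique makes it curious again long before this can happen. The star, which contains almost all the agents, ends up believing almost all the time.

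**Remark 1.** It is asked in [2], on the basis of binary simulations, whether the mean share under biased influence is independent of the topology. For three opinions the answer is negative. With the same matrix (8) and the same intensities, $S<p$ on the complete graph, while $S$ is close to one on the graph of Theorem 6.

## 7 Discussion and concluding remarks

For identical Markovian agents, tuning one intensity always moves the degree-weighted share in the intended direction, whereas the share of individuals can move the other way. The worst cases of the two interventions are very different. An opinion held by half of the population cannot be pushed below $1/e$ by promoting it. An opinion held by one percent can be brought to ninety-nine percent by curbing it.

Theorem 1 also bears on how an intervention is assessed. Sampling users in proportion to their number of contacts estimates $S_d$. In this model, such a measurement reports success in expectation even on the networks of Theorem 6.

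The constructions are worst cases, with large graphs and widely separated time scales, and they do not indicate how common backfire is in real networks. Three cases are not settled here. Theorem 6 does not cover the total ban $\lambda_1=0$. The sharpness proof for promotion lets $M$ grow and $\lambda_1/\lambda$ approach one, so better bounds may hold when either is fixed. Finally, all the examples of backfire use cyclic stand-alone chains, and we do not know whether a reversible $Q$ can produce it.

## Appendix

### Proof of Theorem 4

Fix $\delta>3\bar q$ and integers $k,J\ge1$. Their values will be chosen at the end, in this order.

**Step 1: the graph.** Put $\ell=16^k$ and $L=k\ell$. A *funnel* has layers $0,1,\dots,L$, where layer $i$ contains
$$m_i=2^{3k-\lceil i/\ell\rceil}$$
agents. Consecutive layers are joined by all possible edges. Each of the $m_L=4^k$ agents of layer $L$ also carries $\ell4^k$ leaves. These $\ell m_L^2=\ell^2$ leaves form layer $L+1$.

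Layers $0,\dots,L$ contain at most $2\ell8^k=2^{1-k}\ell^2$ agents. Thus a funnel has at most $2\ell^2$ agents, and all but a fraction at most $2^{1-k}$ of them are leaves.

Take $J$ disjoint funnels and join the $K=J8^k$ agents of their layers 0 into a clique, called the *core*. By symmetry, all leaves have a common marginal $\pi^{\rm leaf}$ and all core agents have a common marginal $\pi^{\rm core}$. Moreover,
$$|S-\pi_1^{\rm leaf}|\le2^{1-k}. \tag{9}$$

**Step 2: the travel time.** In one funnel, let $C_i$ be the number of edges between layers $i-1$ and $i$, and put
$$\Delta_i=1+\frac2{C_i}\sum_{j>i}C_j,\qquad 1\le i\le L+1.$$
For $1\le i\le L$ we have $m_i^2\le C_i\le2m_i^2$ and
$$\tfrac14\,\ell m_i^2\le\sum_{j>i}C_j\le4\ell m_i^2 .$$
The upper bound holds because each width occurs in at most $\ell$ layers, so the sum is at most $2\ell m_i^2(1+\frac14+\cdots)+\ell m_L^2$. For the lower bound, if $i+\ell\le L$, the next $\ell$ layers have width at least $m_i/2$. Otherwise $m_i=m_L$, and the term $C_{L+1}=\ell m_i^2$ suffices. It follows that $\ell/4\le\Delta_i\le9\ell$ for $i\le L$, while $\Delta_{L+1}=1$. Choose
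$$\lambda=\frac1t\sum_{i=1}^{L+1}\Delta_i\ \ge\ \frac{k\ell^2}{4t},\qquad \lambda_1=\lambda+\delta. \tag{10}$$
These values do not depend on $J$.

Let $X_u$ be the random walk with generator $\lambda(W-I)$, started at a leaf of this funnel, and let $T$ be its hitting time of the core. From layer $i\ge1$, it steps to layer $i-1$ with probability $C_i/(C_i+C_{i+1})$, where $C_{L+2}=0$.

Define $\theta=(\Delta_1+\dots+\Delta_i)/\lambda$ on layer $i$, with $\theta=0$ on the core. The identities $C_i\Delta_i-C_{i+1}\Delta_{i+1}=C_i+C_{i+1}$ for $i\le L$, together with $\Delta_{L+1}=1$, show that $\lambda(W-I)\theta=-1$ outside the core. Hence $\theta(X_{u\wedge T})+u\wedge T$ is a martingale with initial value $t$ and final value $T$. It is bounded in mean square, since $T$ is a hitting time of a finite irreducible chain. Until $T$ it jumps at rate $\lambda$, by at most $9\ell/\lambda$. Therefore
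$$E[T]=t,\qquad {\rm Var}[T]\le\lambda t\Big(\frac{9\ell}{\lambda}\Big)^2\le\frac{324\,t^2}k. \tag{11}$$

**Step 3: promotion has little effect inside a funnel.** Let $G_r$ be the expected time spent by the walk at $r$ before $T$. Then $\sum_rG_r=t$, and $G_r$ is nonzero for at most $2\ell^2$ agents. Set
$$x_r=\mathcal I_{\sigma^{[r]}=1},\qquad Y=\sum_rG_rx_r\in[0,t],\qquad \Phi_r=\sum_{j\ne1}\phi_j^{[r]}=E\big[(1-x_r)(Wx)_r\big]\le1.$$
For every fixed $x\in\{0,1\}^N$, Dynkin's formula for the walk gives
$$\sum_rG_r\,\lambda\big((W-I)x\big)_r=E[x_{X_T}]-x_{X_0}\ge-1.$$
Since $\delta>0$, equation (3) with $v=e_1$ then yields $\mathcal LY\ge-1-\bar qt$. The variable $x_r$ jumps from 0 to 1 at rate at least $\lambda(1-x_r)(Wx)_r$, so
$$\mathcal L(Y^2)\ge-2t(1+\bar qt)+\lambda\sum_rG_r^2(1-x_r)(Wx)_r .$$
Taking expectations gives $\sum_rG_r^2\Phi_r\le2t(1+\bar qt)/\lambda$. By the Cauchy–Schwarz inequality and (10),
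$$\sum_rG_r\Phi_r\le\Big(2\ell^2\sum_rG_r^2\Phi_r\Big)^{1/2}\le\frac{4t\sqrt{1+\bar qt}}{\sqrt k}. \tag{12}$$

Now take $v(u)=e^{Qu}e_1$ in Lemma 2. By (7), $|\eta_r(u)|\le\delta\Phi_r$. Equation (4) and Dynkin's formula for $\psi_{X_u}(u)$ give
$$\big|\pi_1^{\rm leaf}-E[\psi_{X_T}(T)]\big|=\Big|E\int_0^T\eta_{X_u}(u)\,du\Big|\le\delta\sum_rG_r\Phi_r .$$
Since $X_T$ is in the core, $|\psi_{X_T}(T)-P_{11}(T)|\le1-\pi_1^{\rm core}$. Also $|\dot P_{11}|\le\bar q$. Combining these bounds with (9), (11) and (12), we obtain
$$|S-P_{11}(t)|\le2^{1-k}+\frac{18\bar qt+4\delta t\sqrt{1+\bar qt}}{\sqrt k}+1-\pi_1^{\rm core}. \tag{13}$$

**Step 4: the core holds opinion 1.** Keep $\delta$ and $k$ fixed and let $J\to\infty$. Core agents have degree $d=K-1+m_1$. Let $\omega_i$ be the probability that exactly $i$ of them hold opinion 1. From the value $i$, this count increases at rate at least $\lambda_1i(K-i)/d$ and decreases at rate at most $i\big(\bar q+\lambda(K-i+m_1)/d\big)$. For $1\le i<K$, flux balance gives
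$$\frac{(i+1)\,\omega_{i+1}}{i\,\omega_i}\ge\frac{(\lambda+\delta)y}{\lambda y+\bar q+\lambda m_1/d},\qquad y=\frac{K-i}d .$$
Let $i^*=\lfloor(1-2\bar q/\delta)K\rfloor$. For $i<i^*$ we have $y\ge(2\bar q/\delta)K/d$. The right-hand side is increasing in $y$, and its value at this lower bound tends to a number greater than one. Hence there is $\zeta>1$, independent of $J$, such that for large $J$
$$\omega_i\le K\zeta^{\,i-i^*},\qquad 1\le i\le i^*. \tag{14}$$

It remains to bound $\omega_0$. The imitation events of a given agent can be generated by thinning a Poisson clock of rate $\lambda_1$. Thus, from any state in which the count is zero, it becomes positive within one time unit with probability at least $e^{-\lambda_1}\min_jH_j(1)>0$, where $H$ is as in the proof of Theorem 3. The steady-state flux from 0 to 1 equals the flux from 1 to 0, which is at most $(\bar q+\lambda)\omega_1$. Consequently,
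$$e^{-\lambda_1}\min_jH_j(1)\;\omega_0\le(\bar q+\lambda)\,\omega_1 .$$
Together with (14), this shows that the count exceeds $(1-3\bar q/\delta)K$ with probability tending to one. Therefore
$$\limsup_{J\to\infty}\big(1-\pi_1^{\rm core}\big)\le3\bar q/\delta.$$

Choosing first $\delta$, then $k$, then $J$ large makes the right-hand side of (13) smaller than $\varepsilon$. ∎

### Proof of Theorem 6

Rescale time so that $\lambda=1$, and write $\rho=\lambda_1\in(0,1)$. Constants in $O(\cdot)$ depend only on $p$ and $\rho$. Let $k_j$ be the number of clique agents holding opinion $j$. Agent $g$ has degree $K$, and the other clique agents have degree $K-1$.

**Step 1: opinion 1 is rare in the clique.** When $k_1=i<K$, this count increases at rate at most
$$b(K-i)+\frac{\rho\,i(K-i)}{K-1}+\frac1K\le\frac{(K-i)(\rho i+2)}{K-1}.$$
For every $i$, it decreases at rate at least $i(K-i)/K+ci$. With $\omega_i=\Pr\{k_1=i\}$, flux balance gives
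$$(K-i-1)\,\omega_{i+1}\le\frac K{K-1}\,\frac{\rho i+2}{i+1}\,(K-i)\,\omega_i\quad(0\le i\le K-2),\qquad cK\omega_K\le3\omega_{K-1}.$$
Put $\bar\rho=(1+\rho)/2<1$. The ratio $(\rho i+2)/(i+1)$ is at most $\bar\rho$ beyond an index depending only on $\rho$. Also $(K/(K-1))^{K-1}\le e$, and $K/(K-i)\le i+1$ for $i<K$. Iteration therefore gives $\omega_i=O\big((i+1)\bar\rho^{\,i}\big)$ for $i<K$. Since $1/(cK)=n^2$, it follows that
$$E[k_1]=O(1),\qquad \Pr\{k_1>K/2\}=O(K^{-3}). \tag{15}$$

**Step 2: opinion 2 is rare in the clique.** Let $m=k_2+k_3$ and $z=k_3/m$, with $z=0$ if $m=0$. Consider $f=z+z^2$, which is convex in $z$ and has slope between 1 and 3. We bound $\mathcal Lf$ from below on the event $\mathcal B=\{m\ge K/2\}$.

First replace the imitation rates of $g$ by those it would have without the bridge. The rates change by at most $2/K$ in total, and one jump changes $f$ by $O(1/K)$. The resulting error in $\mathcal Lf$ is $O(K^{-2})$. After this replacement, the imitation jumps in the clique fall into three groups.

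- The jumps $2\to3$ and $3\to2$ each have rate $k_2k_3/(K-1)$ and change $z$ by $\pm1/m$. They contribute exactly $2z(1-z)/(K-1)$.
- The jumps $1\to3$ and $1\to2$ have rates proportional to $k_3$ and $k_2$. They change $z$ by $k_2/(m(m+1))$ and $-k_3/(m(m+1))$.
- The jumps $3\to1$ and $2\to1$ have rates proportional to $k_3$ and $k_2$. They change $z$ by $-k_2/(m(m-1))$ and $k_3/(m(m-1))$.

Each of the last two groups gives $z$ zero drift, so its contribution to $\mathcal Lf$ is nonnegative by convexity.

Among the spontaneous jumps, $2\to3$ contributes at least $ak_2/m=a(1-z)$, and $1\to2$ contributes at least $-6ck_1/K$. The jump $3\to1$ contributes at least
$$-\frac{3b\,k_2k_3}{m(m-1)}\ge-6b\,z(1-z)=-\frac{2z(1-z)}K,$$
which is compensated by the first imitation group. Hence, on $\mathcal B$,
$$\mathcal Lf\ge a(1-z)-6ck_1/K-O(K^{-2}).$$
Outside $\mathcal B$ we use $|\mathcal Lf|=O(K)$. From $E[\mathcal Lf]=0$ and (15),
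$$E\big[(1-z)\,\mathcal I_{\mathcal B}\big]=O\Big(\frac{c/K+K^{-2}}a\Big)=O(1/n).$$
On $\mathcal B$ we have $k_2/K\le1-z$. Using (15) again, the variable $\xi=1-k_3/K$ satisfies $E[\xi]=O(1/n)$.

In the original network, agent $g$ enters opinion 3 at rate at least $1-\xi$ and leaves it at rate at most $b+\xi+1/K$. Flux balance gives
$$\Pr\{\sigma^{[g]}\ne3\}\le b+\frac1K+2E[\xi]=O(1/n). \tag{16}$$

**Step 3: the hub holds opinion 1.** Put
$$\kappa=\frac1{D+1},\qquad \beta=1+\frac1{\rho^2},\qquad \gamma=1+\frac\kappa\rho.$$
For a set $\mathcal A$ of opinions, let $y$ be the number of leaves whose opinion is in $\mathcal A$, and define
$$F=\beta^{\,\mathcal I_{\sigma^{[h]}\in\mathcal A}}\,\gamma^{\,y},\qquad\text{so that}\qquad 1\le F\le\beta e^{1/\rho}.$$
Imitation along the edges of the star makes a nonnegative contribution to $\mathcal LF$, as the following two cases show.

If $\sigma^{[h]}\in\mathcal A$, these jumps bring each of the other $D-y$ leaves into $\mathcal A$ at rate at least $\rho$. They take the hub out of $\mathcal A$ at rate at most $\kappa(D-y)$. The contribution is at least
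$$F\,(D-y)\big[\rho(\gamma-1)-\kappa\big]=0.$$
If $\sigma^{[h]}\notin\mathcal A$, they take each of the $y$ leaves out of $\mathcal A$ at rate at most 1. They bring the hub into $\mathcal A$ at rate at least $\rho\kappa y$. Since $1-1/\gamma\le\kappa/\rho$, the contribution is at least
$$F\,y\big[\rho\kappa(\beta-1)-\kappa/\rho\big]=0.$$

The only other jumps affecting $F$ are spontaneous changes in the star and imitation of $g$ by $h$. For $\mathcal A=\{1,3\}$ and for $\mathcal A=\{1\}$, the only spontaneous change that decreases $F$ is $1\to2$. It contributes at least $-cF(1+D\kappa/\rho)=-O(c)$.

Take $\mathcal A=\{1,3\}$. If $\sigma^{[h]}=2$ and $\sigma^{[g]}=3$, imitation of $g$ increases $F$ by at least $\beta-1$ at rate $\kappa$. It can decrease $F$ only if $\sigma^{[g]}=2$. Thus
$$0=E[\mathcal LF]\ge\kappa(\beta-1)\Pr\{\sigma^{[h]}=2,\ \sigma^{[g]}=3\}-O(\kappa)\Pr\{\sigma^{[g]}=2\}-O(c).$$
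By (16) and $c/\kappa=O(1/n)$, we get $\Pr\{\sigma^{[h]}=2\}=O(1/n)$.

Take next $\mathcal A=\{1\}$. The spontaneous jump $3\to1$ of the hub increases $F$ by at least $\beta-1$, while imitation of $g$ contributes at least $-O(\kappa)$. Thus
$$0=E[\mathcal LF]\ge b(\beta-1)\Pr\{\sigma^{[h]}=3\}-O(\kappa+c).$$
Since $(\kappa+c)/b=O(1/n)$, we conclude that $\Pr\{\sigma^{[h]}\ne1\}=O(1/n)$.

**Step 4: the leaves follow the hub.** A leaf $r$ enters opinion 1 at rate at least $\rho\,\mathcal I_{\sigma^{[h]}=1}$ and abandons it at rate at most $c+\mathcal I_{\sigma^{[h]}\ne1}$. Flux balance gives
$$\rho\Pr\{\sigma^{[r]}\ne1,\ \sigma^{[h]}=1\}\le c+\Pr\{\sigma^{[h]}\ne1\},$$
so that $\pi_1^{[r]}=1-O(1/n)$. The leaves are $n^4$ of the $N=n^4+n^3+1$ agents. Hence $S=1-O(1/n)=1-O(N^{-1/4})$. ∎

## References

[1] Z. Nabi. Censorship is futile. arXiv:1411.0225, 2014.

[2] P. Bolzern, P. Colaneri, G. De Nicolao. Opinion influence and evolution in social networks: a Markovian agents model. *Automatica*, 100:219–230, 2019. arXiv:1711.09802.

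[3] P. Bolzern, P. Colaneri, G. De Nicolao. Opinion dynamics in social networks: the effect of centralized interaction tuning on emerging behaviors. *IEEE Transactions on Computational Social Systems*, 7, 2020.

[4] P. Bolzern, P. Colaneri, G. De Nicolao. Effect of social influence on a two party election: a Markovian multi-agent model. *IEEE Transactions on Control of Network Systems*, doi:10.1109/TCNS.2021.3085815.

[5] P. Bolzern, A. Colombo, C. Piccardi. Manipulating opinions in social networks with community structure. *IEEE Transactions on Network Science and Engineering*, 2023.

[6] V. Sood, T. Antal, S. Redner. Voter models on heterogeneous networks. *Physical Review E*, 77:041121, 2008.

[7] L. Durocher, P. Karras, A. Pavlogiannis, J. Tkadlec. Invasion dynamics in the biased voter process. arXiv:2201.08207, 2022.

[8] J. Hermisson, O. Redner, H. Wagner, E. Baake. Mutation-selection balance: ancestry, load, and maximum principle. *Theoretical Population Biology*, 62:9–46, 2002.

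[9] D. Braha, M. A. M. de Aguiar. Selection mechanisms, stationary distributions, and reversibility in multiallelic Moran models. arXiv:2607.06732, 2026.

[10] N. Sharma, A. Traulsen. Suppressors of fixation can increase average fitness beyond amplifiers of selection. *Proceedings of the National Academy of Sciences*, 119, 2022.

[11] P. Bloomfield. Lower bounds for renewal sequences and p-functions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 19:271–273, 1971.

[12] R. A. Holley, T. M. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability*, 3:643–663, 1975.

[13] T. Monk, P. Green, M. Paulin. Martingales and fixation probabilities of evolutionary graphs. *Proceedings of the Royal Society A*, 470:20130730, 2014.
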